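\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\cost}{cost}

\title{Truthful Fair Division under Correlated Valuations:\\ Near-Optimal Efficiency When Shares Are Small}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the allocation of many indivisible items to $n$ additive agents without money. Each item's vector of values is drawn independently from a known bounded distribution. The distribution has no ties, but it may correlate the agents arbitrarily. We ask how much efficiency dominant-strategy incentive compatibility (DSIC) and envy-freeness must cost as the number of items grows.

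Our main result is that the cost is small whenever every agent's fair share is a small part of the whole. Suppose that, in the competitive equilibrium from equal incomes, each agent gets at most a $\delta$ fraction of her value for all items. We give a deterministic DSIC mechanism that allocates every item and, with high probability, is envy-free and $\max\{1/e,\,1-100\delta\}$-Pareto optimal. For example, $\delta=O(1/n)$ for every such distribution with values bounded away from zero, and $\delta=O(1/\sqrt n)$ for every one with bounded marginal densities. The mechanism runs a Vickrey auction in which a small pool of the items serves as money.

We add two complementary results. For exchangeable distributions, with no condition on shares, a truthful-in-expectation mechanism is envy-free with high probability and obtains a $1-3/n-o(1)$ fraction of the optimal welfare. And for every fixed $n\ge2$ and every continuous i.i.d.\ distribution, no truthful mechanism, even a randomized one that discards items, obtains a $1-o(1)$ fraction.
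\end{abstract}

\section{Introduction}

A mechanism for dividing goods should be fair, efficient and truthful. Without money these goals conflict in the worst case. Already for two additive agents, truthfulness and Pareto optimality force a dictatorship \citep{schummer}, and truthfulness alone rules out the standard relaxations of envy-freeness for deterministic mechanisms that allocate every item \citep{abcm}.

\citet{hpz} asked whether the conflict survives on random instances with many items. For i.i.d.\ values, they showed that Bayesian incentive compatibility is asymptotically free. For dominant strategies, they connected sequential picking to prophet inequalities. This gives a tight welfare ratio of about $0.854$ for two agents. For $n$ agents it gives about $0.745$, or $1/2$ together with envy-freeness.

Their guarantees for $n$ agents rely on independence. Yet agents usually agree to some extent about which items are good, and the original model of asymptotic fair division allows this \citep{dickerson}. For correlated values, \citet{hpz} obtain envy-freeness for two agents, and they leave open both Pareto efficiency and more agents. They also point out that their impossibility proof rests on a characterization of truthful mechanisms that is not available for $n>2$.

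We show that independence is not needed, and that dominant strategies need not cost a constant factor. It is enough that no agent's share is a large part of the whole.

\subsection{Our Contribution}

Throughout, the mechanism knows the distribution $\D$ of an item's value vector. We assume that $\D$ is bounded and has no ties, and that items are drawn independently. We fix $n$ and $\D$ and let the number of items grow.

We begin with a limit on what can be achieved. For every $n\ge2$ and every continuous i.i.d.\ distribution, truthful mechanisms lose a fraction of the welfare that does not vanish with the number of items (Theorem~\ref{thm:neg}). This holds even with randomization and free disposal, and the proof uses no characterization. The most one can ask for in general is therefore a loss that vanishes as the market grows.

Our main result achieves this under arbitrary correlation. We define a parameter $\delta(\D)$. It is at most the largest fraction of her total value that an agent receives in the competitive equilibrium from equal incomes (CEEI). We construct a deterministic DSIC mechanism that allocates all items and, with high probability, is envy-free and
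\[
\max\{1/e,\ 1-100\,\delta(\D)\}\text{-Pareto optimal}
\]
(Theorem~\ref{thm:main}). The parameter is small under common assumptions of asymptotic fair division (Proposition~\ref{prop:delta}). It is $O(1/n)$ if means are bounded below and each agent is equally likely to have the highest value. It is $O(1/n)$ if values are bounded away from zero, and $O(1/\sqrt n)$ if the marginal densities are bounded. In each of these cases we obtain exact truthfulness, exact envy-freeness with high probability, and efficiency tending to $1$ with $n$.

The main step implements any weighted-welfare maximizer under which shares are small, up to a loss proportional to the largest share (Theorem~\ref{thm:vickrey}). Each agent spends a fixed budget at Vickrey prices and receives her change in items. The difficulty is feasibility. The agents choose from their menus separately, and their choices must be disjoint at \emph{every} profile of reports. We show that an agent's own purchases bound the change owed to the others. This lets them all draw on one small pool without colliding. The constant $1/e$, which needs no condition on shares, comes from the secretary problem (Proposition~\ref{prop:sec}).

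Finally, we allow randomization. For exchangeable distributions and $n\ge4$, a different mechanism is truthful in expectation, is envy-free with high probability, and obtains a $1-3/n-o(1)$ fraction of the optimal welfare (Theorem~\ref{thm:tie}). This needs no condition on shares. It covers all continuous bounded i.i.d.\ distributions, and it exceeds the prophet constant once $n\ge12$.

\subsection{Related Work}

\paragraph{Asymptotic Fair Division}
Envy-free allocations of random instances were first studied by \citet{dickerson}. \citet{ms} sharpened the number of items required, and \citet{baigolz} treated non-identical agents by maximizing weighted welfare. \citet{garg} give a truthful-in-expectation mechanism that is envy-free with high probability under correlation; it does not aim at efficiency. The closest work is that of \citet{hpz}. We use their comparison of quotas with thresholds in Proposition~\ref{prop:sec} and Lemma~\ref{lem:strict}.

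\paragraph{Incentives without Money}
For divisible goods, the Partial Allocation mechanism of \citet{cgg} is truthful and envy-free, and it gives each agent a $1/e$ fraction of her CEEI utility. It needs no prior, but it discards resources and requires lotteries when items are indivisible. \citet{js} showed that linking many decisions through quotas recovers efficiency in Bayesian equilibrium when agents are independent; see also \citet{bj}. Theorem~\ref{thm:vickrey} can be viewed as a dominant-strategy counterpart for allocation problems that does not need independence. \citet{ch} and \citet{hashimoto} obtain asymptotic efficiency with strong incentive properties in large markets, where many agents share each type of good. In our model every item is unique, and a single rival sets its price.

\paragraph{Budget Balance}
We borrow two ideas from mechanism design with money. The first is to let one ignored agent absorb the surplus \citep{gl,ch,ns}. The second is that one agent has little influence on the total Vickrey revenue, which underlies the rebates of \citet{bailey} and \citet{cavallo}. Our impossibility proof adapts the classical obstruction to budget-balanced Groves mechanisms \citep{gl}.

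\section{Model}

There are $n\ge2$ agents and $m$ indivisible items. Agent $i$ has value $v_{ij}\ge0$ for item $j$ and value $v_i(S)=\sum_{j\in S}v_{ij}$ for a bundle $S$. The vectors $(v_{1j},\dots,v_{nj})$ are independent copies of a vector $X\sim\D$ in $[0,1]^n$. We write $\mu_i=\E[X_i]$.

We call $\D$ \emph{valid} if every $X_i$ is atomless and $\Pr[X_i=cX_k]=0$ for all $i\ne k$ and $c>0$. Every distribution with a density is valid, and so is every product of atomless distributions. We call $\D$ \emph{exchangeable} if it is invariant under permutations of the agents. The phrase \emph{with high probability} and the notation $o(\cdot)$ refer to $m\to\infty$ with everything else fixed.

A mechanism may depend on $\D$. It maps each profile of nonnegative reports to a partition $A=(A_1,\dots,A_n)$ of the items. A deterministic mechanism is \emph{DSIC} if reporting $v_i$ maximizes $v_i(A_i)$, whatever the others report. A randomized mechanism is \emph{truthful in expectation} (TIE) if the same holds in expectation over its coins. Neither definition refers to $\D$.

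An allocation is \emph{envy-free} if $v_i(A_i)\ge v_i(A_k)$ for all $i,k$. It is \emph{$\alpha$-Pareto optimal} if no allocation Pareto dominates the vector $(v_i(A_i)/\alpha)_i$. A mechanism achieves an \emph{$\alpha$-approximation to welfare} if $\E[\sum_iv_i(A_i)]\ge\alpha m\,\E[\max_iX_i]$.

\paragraph{Shares.}
For weights $w\in\mathbb R^n_{>0}$, let
\[
s_i(w)=\E\big[w_iX_i\,\one\{w_iX_i=\max_kw_kX_k\}\big],\qquad
\delta(w)=\frac{\max_is_i(w)}{\min_iw_i\mu_i},\qquad
\delta(\D)=\inf_w\delta(w).
\]
Since $\sum_is_i(w)\ge\max_iw_i\mu_i$, we always have $\delta(w)\ge1/n$. If all $s_i(w)$ are equal, then giving each item to the highest weighted value is the CEEI of $\D$. The following is proved in Appendix~\ref{app:delta}.

\begin{proposition}\label{prop:delta}
Let $\D$ be valid, and let $u_i$ be agent $i$'s expected utility per item in the CEEI. Then $\delta(\D)\le\max_iu_i/\mu_i$. Moreover:
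\begin{enumerate}
\item If each agent has the highest value with probability $1/n$ and all $\mu_i\ge\mu$, then $\delta(\D)\le1/(\mu n)$.
\item If $\D$ is supported on $[\mu,1]^n$, then $\delta(\D)\le1/(\mu^2n)$.
\item If every $X_i$ has density at most $q$, then $\delta(\D)\le(2q)^{3/2}/\sqrt n$.
\end{enumerate}
\end{proposition}

\paragraph{Rules.}
A \emph{rule} $x$ assigns a single item, giving it to agent $k$ with probability $x_k(X)$. Its \emph{utility matrix} is $U_{ik}=\E[X_ix_k(X)]$. A rule is \emph{implementable} if, for every $\eps>0$, there is a deterministic DSIC mechanism such that, with high probability, $|v_i(A_k)/m-U_{ik}|\le\eps$ for all $i,k$.

Implementability is preserved under limits of utility matrices. It is also preserved under mixtures. Indeed, we may split the items into fixed blocks and run a separate mechanism on each, and this is DSIC by additivity.

For a probability vector $\varphi_1\ge\dots\ge\varphi_n$, the \emph{rank rule} $\mathcal R(w,\varphi)$ gives the item with probability $\varphi_r$ to the agent with the $r$-th highest $w_iX_i$. It obtains at least a $\varphi_1$ fraction of the optimal weighted welfare $\E[\max_iw_iX_i]$.

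\section{DSIC Mechanisms}

Our goal in this section is the following theorem.

\begin{theorem}\label{thm:main}
For every $n\ge2$ and every valid $\D$, there is a deterministic DSIC mechanism that allocates all items and, with high probability, is envy-free and $\max\{1/e,\,1-100\,\delta(\D)\}$-Pareto optimal.
\end{theorem}

We first show that truthfulness always costs some welfare. We then implement two rank rules, and finally choose their weights so as to remove envy.

\subsection{A Ceiling for Every Number of Agents}

\begin{theorem}\label{thm:neg}
Let $n\ge2$, and let the $X_i$ be i.i.d.\ with a continuous distribution function $F$ on $[0,1]$. There is $\eps=\eps(n,F)>0$ such that, for every $m$, no TIE mechanism achieves a $(1-\eps)$-approximation to welfare, even if it may leave items unallocated.
\end{theorem}

The idea is to correlate all $n$ agents while keeping every $n-1$ of them independent. Each agent can then imitate a typical agent and keep roughly her typical bundle. We choose the correlation so that these guarantees add up to more than the available welfare.

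\begin{proof}
Let $Q=F^{-1}$. Let $\sigma=1$ on $[0,\frac12)$ and $\sigma=-1$ on $[\frac12,1]$, and let $G(u)=\int_0^u\sigma=\min\{u,1-u\}$. For $t\in[0,\frac12]$, draw each item's quantile vector $u$ with density $1-t\prod_i\sigma(u_i)$, and set $X_i=Q(u_i)$. Write $\E_t$ for expectation under this law, and $X^{(1)},X^{(2)}$ for the two highest values. Then
\[
\E_t[X^{(1)}]=\E_0[X^{(1)}]+ct,\qquad\text{where } c=\int_0^1G(F(x))^n\,dx>0.
\]
Any $n-1$ coordinates of $u$ are independent and uniform, and $\sum_i\max_{k\ne i}X_k=(n-1)X^{(1)}+X^{(2)}$. Hence
\begin{equation}\label{eq:second}
\E_0[X^{(2)}]-\E_t[X^{(2)}]=(n-1)ct.
\end{equation}

Suppose that a TIE mechanism achieves a $(1-\eps)$-approximation under $\D$. Let $\tau$ be the expected fraction of items that it does not give to the agent with the highest value. For every $g>0$ we have $\tau\le\Pr_0[X^{(1)}-X^{(2)}<g]+\eps/g$. So $\tau\to0$ as $\eps\to0$, uniformly in $m$.

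Now draw the values from the perturbed law. Let $\bar u_i=\max_{k\ne i}u_k$ and $u_i'=u_i-tG(u_i)\prod_{k\ne i}\sigma(u_k)$. The map $u_i\mapsto u_i'$ is the conditional distribution function of $u_i$ given $u_{-i}$. Thus $(u_i',u_{-i})$ is uniform on the cube, and if agent $i$ reports $Q(u_i')$ on every item, the mechanism sees a profile drawn from $\D$. By truthfulness, her expected utility per item from reporting honestly is at least
\[
\E_t\big[Q(\bar u_i)\one\{u_i'>\bar u_i\}\big]+\E_t\big[(Q(u_i)-Q(\bar u_i))\one\{u_i'>\bar u_i\}\big]-\tau.
\]
The first term equals $\E_0[X^{(2)}]/n$. In the second, replacing $u_i'$ by $u_i$ matters only if $|u_i-\bar u_i|\le t$. The pair $(u_i,\bar u_i)$ has density at most $2n$. Since $Q$ is monotone with values in $[0,1]$, we have $\iint_{|a-b|\le t}|Q(a)-Q(b)|\,da\,db\le t^2$. So the second term is at least $\E_t[(Q(u_i)-Q(\bar u_i))_+]-2nt^2$.

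The utilities per item sum to at most $\E_t[X^{(1)}]$, so
\[
\E_t[X^{(1)}]\ge\E_0[X^{(2)}]+\E_t[X^{(1)}-X^{(2)}]-2n^2t^2-n\tau.
\]
By \eqref{eq:second}, this says $(n-1)ct\le2n^2t^2+n\tau$. Choosing $t$ small and then $\eps$ small gives a contradiction.
\end{proof}

Taking two such agents and adding $n-2$ agents with tiny values gives a welfare loss that does not vanish with $n$. Some condition on $\D$ is therefore needed for near-optimal welfare.

\subsection{A Vickrey Auction without Money}

\begin{theorem}\label{thm:vickrey}
Let $\D$ be valid, and let $w$ satisfy $\beta:=16\,\delta(w)<1$. Then $\mathcal R(w,\varphi)$ is implementable for
\[
\varphi=(1-\beta)\big(1-\tfrac1n,\tfrac1n,0,\dots,0\big)+\beta\big(\tfrac1n,\dots,\tfrac1n\big).
\]
In particular $\varphi_1\ge1-17\,\delta(w)$. So under this rule every agent gets at least that fraction of her expected utility in the allocation that maximizes $w$-weighted welfare.
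\end{theorem}

Each agent will face a menu that depends only on the others' reports, so truthfulness is immediate. She gets nothing unless those reports look like a sample from $\D$. Otherwise, she buys items at Vickrey prices from a budget slightly above her typical bill.

These checks do not ensure feasibility. Two agents can be correlated in a way that neither one's menu can detect. Both may then have money left over, and both may spend it on the same item. We prevent this by returning unspent money as \emph{change}, paid in items. Since shares are small, a small pool of items is worth a whole budget.

Two difficulties remain. First, change is only approximately linear in money, so an agent could use a rounding error to buy one item that she should not. We prevent this with small private \emph{reserves} of items that she would rather buy. Second, the pool is too small to split into private parts, so the agents must avoid each other within it. They can do so because agent $i$ has only two ways to lower agent $k$'s bill. She can fail to be $k$'s runner-up, and the prior bounds this effect. Or she can outbid $k$, and her own purchases reveal this.

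\begin{proof}
Fix an agent $b$, the \emph{sink}, and call the others \emph{participants}. There are at least three participants, since $1/n\le\delta(w)<1/16$. We now let $\beta$ be any number in $(16\delta(w),1)$. We implement the rule that gives an item to $b$ with probability $\beta$, and otherwise to the participant with the highest weighted value. Averaging over $b$ and letting $\beta\downarrow16\delta(w)$ then proves the theorem.

Multiply each agent $i$'s values and reports by $w_i$, and keep the notation $X_i,v_{ij},\mu_i$ for the scaled quantities. Let $F_i$ be the distribution function of $X_i$, and let
\[
\mu=\min_i\mu_i,\qquad H=1+\max_iw_i,\qquad R=\beta\mu/4>4\max_is_i(w).
\]
Fix a small $\eps>0$. The constants in $O(\eps)$ below depend only on $n$, $w$ and $\D$.

\medskip\noindent\textbf{Prices.}
On each item, order the participants by decreasing \emph{bucket} $\lfloor v_{ij}/\eps\rfloor$, breaking ties by index. The \emph{class} of an item for $i$ is the vector of the other participants' buckets. Its \emph{leader} is the first of those participants. We will only consider classes whose buckets are at most $H/\eps$, so there are finitely many.

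For a multiple $y\ge0$ of $\eps$, let $\pi_i(y)=\sup\{x:F_i(x)=F_i(y)\}$, which is infinite if $F_i(y)=1$. The \emph{price} of a class for $i$ is $\pi_i(y)$, where $y$ is the least report that would make $i$ first. We write $\pi_{ij}$ for the price of item $j$. Only classes with finite price are for sale, and their prices are at most $H-1$. By construction:
\begin{itemize}
\item $X_i$ almost surely avoids all the intervals $[y,\pi_i(y))$. If her values avoid them, then $i$ is first on $j$ exactly when $v_{ij}\ge\pi_{ij}$.
\item Every interval $[\pi,\pi+a]$, with $\pi$ a finite price for $i$ and $a>0$, has positive probability under $X_i$.
\item The leader's value for $j$ is at most $\pi_{ij}+\eps$.
\end{itemize}
Choose a \emph{surcharge} $\gamma\in(0,\eps)$ so that each $X_i$ lies in $\bigcup_\pi[\pi,\pi+2\gamma]$ with probability less than $\eps/2$. Here the union is over $i$'s finite prices.

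For a random item $j$, let
\[
P_k=\E[\pi_{kj}\one\{k\text{ is first}\}],\qquad J_{ik}=\E[\pi_{kj}\one\{k\text{ is first and }i\text{ is second}\}],\qquad P=\max_kP_k.
\]
Validity gives $\limsup_{\eps\to0}P_k\le s_k(w)+s_b(w)<R/2$. So we may take $\eps$ small enough that
\begin{equation}\label{eq:slack}
2P+(11n+5)H\eps\le R(1-2n\eps).
\end{equation}
Since $\sum_iJ_{ik}=P_k$, every nonempty set $T$ of participants contains an $i$ with $\sum_{k\in T\setminus\{i\}}J_{ik}\le P$. Repeatedly placing such an agent last gives an order $\prec$ with
\begin{equation}\label{eq:order}
\sum_{k\prec i}J_{ik}\le P\qquad\text{for all }i.
\end{equation}

\medskip\noindent\textbf{Partition of the items.}
Fix a prime $p>\max\{n,1/\eps\}$. Independently of the reports, split the items as follows.
\begin{itemize}
\item The \emph{pool} consists of $p^2$ \emph{coins}, each an interval of $\lceil\beta m/p^2\rceil$ consecutive items.
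\item Each participant has a \emph{purse}, an interval of $\lceil\eps m/\mu\rceil$ items.
\item For each participant $i$ and each class $c$ for sale to her, there is a \emph{reserve} of $\lfloor\zeta m\rfloor$ items. These are sold only to $i$, and they are treated as having class $c$ whatever the reports. The constant $\zeta>0$ is chosen so that all reserves together contain at most $\eps m$ items.
\item The remaining $m_0=(1-\beta-O(\eps))m$ items form the \emph{market}.
\end{itemize}
Let $W_k$ be the set of market items on which $k$ is first. Define $W_k^{-i}$ and $\pi_{kj}^{-i}$ like $W_k$ and $\pi_{kj}$, but with participant $i$ removed. Note that $\pi_{kj}^{-i}\le\pi_{kj}$, with equality if $k$ is first and $i$ is not second.

\medskip\noindent\textbf{Checks.}
Call participant $k$'s report \emph{regular} if it has the following properties.
\begin{enumerate}
\item[(R1)] No entry lies in an interval $[y,\pi_k(y))$. In particular, all entries are at most $H$.
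\item[(R2)] At most $\eps m$ entries lie in $\bigcup_\pi[\pi,\pi+2\gamma]$.
\item[(R3)] Each of her reserves, of price $\pi$ say, has at least $\eta m$ items with value in $[\pi,\pi+\gamma/2]$.
\item[(R4)] Every interval $I$ of consecutive items satisfies $\big|v_k(I)-\mu_k|I|\big|\le m^{2/3}$.
\end{enumerate}
Here $\eta>0$ is half the minimum of $\zeta\Pr[X_k\in[\pi,\pi+\gamma/2]]$ over all participants and finite prices. Participant $i$ is \emph{active} if, for every other participant $k$, the report of $k$ is regular and
\begin{equation}\label{eq:test}
\sum_{j\in W_k^{-i}}\pi_{kj}^{-i}\ge m_0(P_k-J_{ik})-\eps m.
\end{equation}
Whether $i$ is active does not depend on her own report. Under $\D$, the left side of \eqref{eq:test} has expectation at least $m_0(P_k-J_{ik})$. So by Hoeffding's inequality, all participants are active with high probability.

\medskip\noindent\textbf{Menus.}
An active participant $i$ has budget $B_i=m_0P_i+5H\eps m$. She may buy any set $S$ of market items and items from her reserves with
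\[
\cost_i(S):=\sum_{j\in S}(\pi_{ij}+\gamma)\le B_i.
\]
Her change is $r=B_i-\cost_i(S)$. Let $S^k$ be the set of items in $S$ whose class has leader $k$. Her \emph{estimate} of $k$'s change is
\[
\hat r_{ik}=mJ_{ik}+\cost_i(S^k)+11H\eps m.
\]
By \eqref{eq:slack} and \eqref{eq:order}, we have $r\le Rm$ and $\sum_{k\prec i}\hat r_{ik}\le Rm(1-2n\eps)$.

Index the coins by $(a_0,a_1)\in\mathbb Z_p^2$. Agent $k$'s \emph{label} of a coin is $(a_0+ka_1)\bmod p$. On a uniformly random coin, the labels of any two agents are independent and uniform. Let $C_k(x)$ be the set of coins whose $k$-label is less than $\lceil px/(2Rm)\rceil$. The coins \emph{available} to $i$ are
\[
C_i(r)\setminus\bigcup_{k\prec i}C_k(\hat r_{ik}).
\]
By pairwise independence, the union removes at most a fraction $\sum_{k\prec i}\big(\hat r_{ik}/(2Rm)+1/p\big)\le1/2$ of $C_i(r)$. The available coins therefore contain at least $\frac12\cdot\frac r{2Rm}\cdot\beta m=r/\mu$ items.

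List the items of her purse, followed by those of the available coins. Her \emph{change bundle} consists of the first $\lfloor r/\mu_i\rfloor$ items on this list. It meets the pool only if $r>\eps m$. It depends on $S$ only through the number of items of each class in $S$.

The mechanism gives each active participant the union of $S$ and its change bundle, for the set $S=S_i$ that maximizes the reported value of this union. We write $r_i$ for her change. Inactive participants get nothing, and the sink gets all other items. If $m$ is too small for the estimates in this proof, the sink gets everything.

Each participant receives her favorite bundle from a menu that she cannot influence, and the sink's report is ignored. So the mechanism is DSIC, provided that the bundles are disjoint.

\medskip\noindent\textbf{Feasibility.}
We need two claims.

\begin{claim}\label{cl:demand}
Let $i$ be active and have a regular report. Then (a) every market item in $S_i$ belongs to $W_i$, and (b) if $r_i>\eps m$, then $|W_i\setminus S_i|\le2\eps m$.
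\end{claim}

A change bundle is a union of at most $p^2+1$ intervals. So by (R4), uniformly over affordable sets $S$, her value for buying $S$ is
\begin{equation}\label{eq:ql}
B_i+\sum_{j\in S}(v_{ij}-\pi_{ij}-\gamma)\pm o(m).
\end{equation}

For (a), suppose that $S_i$ contains a market item $j\notin W_i$, of class $c$ and price $\pi$. Then $v_{ij}<\pi$. Swapping $j$ for another item of class $c$ leaves the change bundle exactly the same. Hence $S_i$ already contains every item of the reserve for $c$ that has value at least $\pi$. By (R3), at least $\eta m$ of these have value at most $\pi+\gamma/2$. By \eqref{eq:ql}, dropping them gains $\eta m\gamma/2-o(m)>0$, a contradiction.

For (b), suppose that $|W_i\setminus S_i|>2\eps m$. By (R1) and (R2), more than $\eps m$ of these items have $v_{ij}>\pi_{ij}+2\gamma$. She can afford $\lfloor\eps m/H\rfloor$ of them. By \eqref{eq:ql}, buying them gains $\gamma\lfloor\eps m/H\rfloor-o(m)>0$, again a contradiction. This proves the claim.

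\begin{claim}\label{cl:estimate}
If $i\ne k$ are both active and $r_i,r_k>\eps m$, then $r_k\le\hat r_{ik}$.
\end{claim}

Each of the two has checked the other's report, so Claim~\ref{cl:demand} applies to both. Let $T=W_k^{-i}\cap W_i$ be the set of market items on which $i$ is first and $k$ is second. Then $W_k=W_k^{-i}\setminus T$. Part (b) for $k$ gives
\[
\cost_k(S_k)\ge\sum_{j\in W_k}\pi_{kj}-2H\eps m\ge\sum_{j\in W_k^{-i}}\pi_{kj}^{-i}-\sum_{j\in T}\pi_{kj}^{-i}-2H\eps m.
\]
For $j\in T$ we have $\pi_{kj}^{-i}\le v_{kj}\le\min\{\pi_{ij}+\eps,H\}$. By part (b) for $i$, all but $2\eps m$ items of $T$ lie in $S_i^k$. Hence
\[
\sum_{j\in T}\pi_{kj}^{-i}\le\cost_i(S_i^k)+\eps m+2H\eps m.
\]
Combining these two bounds with \eqref{eq:test} gives
\[
r_k=B_k-\cost_k(S_k)\le mJ_{ik}+\cost_i(S_i^k)+(9H+2)\eps m\le\hat r_{ik}.
\]
This proves the claim.

Now consider an arbitrary profile of reports and two active participants $k\prec i$. Both reports are regular. By Claim~\ref{cl:demand}(a), their market items lie in the disjoint sets $W_k$ and $W_i$. Purses and reserves are private. If both take items from the pool, then Claim~\ref{cl:estimate} applies. In that case $k$'s coins lie in $C_k(r_k)\subseteq C_k(\hat r_{ik})$, and none of these is available to $i$. So the bundles are disjoint.

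\medskip\noindent\textbf{The typical outcome.}
With high probability, every participant is active, and $\sum_{j\in W_i}\pi_{ij}$ is within $\eps m$ of $m_0P_i$ for every $i$. Then Claim~\ref{cl:demand}(a) gives $\cost_i(S_i)\le m_0P_i+(2+H)\eps m$, so $r_i>\eps m$. By Claim~\ref{cl:demand}(b), agent $i$ buys all but $2\eps m$ items of $W_i$. This in turn gives $r_i=O(\eps)m$.

So, apart from $O(\eps)m$ items, each participant $i$ receives $W_i$ and the sink receives the pool. By validity, the probability that the first participant is not the highest one tends to $0$ with $\eps$. The law of large numbers now shows that the rule is implementable.
\end{proof}

\subsection{Connection to the Secretary Problem}

When shares are large, the pool is too expensive, and we return to sequential picking. We let each agent's quotas depend on the earlier agents' reports. This lets us simulate the secretary algorithm, whose guarantee does not depend on how the values are correlated.

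The algorithm inspects the agents in uniformly random order and rejects the first $h$ of them. It then selects the first agent who beats all her predecessors, or the last agent if there is none. For every $n\ge2$, some $h\in\{1,\dots,n-1\}$ makes it select the best agent with probability strictly greater than $1/e$ \citep{gm}. Let $\varphi_r^{\rm sec}$ be the probability that it selects the $r$-th best.

This vector is nonincreasing. To see this, take an order in which rank $r+1$ is selected, and swap the positions of ranks $r$ and $r+1$. If rank $r$ came later, the comparisons up to the selected position are unchanged. If it came earlier, the selected position was the last one, and the comparisons before that position are unchanged. Either way, rank $r$ is selected after the swap.

\begin{proposition}\label{prop:sec}
For every valid $\D$ and all weights $w$, the rule $\mathcal R(w,\varphi^{\rm sec})$ is implementable.
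\end{proposition}

\begin{proof}
By averaging, it suffices to fix the order of the agents. By validity and taking limits, it suffices to implement the algorithm that compares buckets $\lfloor w_iX_i/\eps\rfloor$ in place of weighted values. Let $q_{i,y}$ be the probability that this algorithm selects $i$ and that the largest bucket among her predecessors is $y$.

The mechanism visits the agents in order. Agent $i$ sees the remaining items, grouped by the largest reported bucket $y$ of her predecessors. From group $y$ she takes her $\lfloor q_{i,y}m\rfloor$ favorite items, or the whole group if it is smaller. The last agent takes whatever remains. Each menu depends only on earlier reports, so the mechanism is DSIC.

We compare this with running the algorithm on each item separately. With high probability, the algorithm gives $i$ a total of $q_{i,y}m\pm o(m)$ items from group $y$, and these are her best items among those of the group that reach her. Suppose that the sets of items reaching $i$ in the two processes differ in $o(m)$ items. Then so do the sets that she receives. The proposition follows by induction along the order.
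\end{proof}

\subsection{Incorporating Fairness}

It remains to remove envy. We first adjust the weights until almost no envy is left, using a fixed-point argument in the spirit of \citet{varian}. We then devote a small block of items to a strictly envy-free rule. For that block we use the spherical scoring rule. Scoring rules have been used for truthful fair division by \citet{fwvp} and \citet{garg}.

\begin{lemma}\label{lem:strict}
For every valid $\D$, there is an implementable rule $\Gamma$ with $U_{ii}>U_{ik}$ for all $i\ne k$.
\end{lemma}

\begin{proof}
Let $g_i=cX_i/\|X_i\|_2$, where $c=\min_k\|X_k\|_2$, so that $g_i\in[0,1]$. Fix $i\ne k$ and $\tau\in[0,1]$. Consider the rule that gives the item to $i$ if $g_i>\tau$, and otherwise to $k$. It is implemented by letting $i$ pick her favorite $\lfloor m\Pr[g_i>\tau]\rfloor$ items and giving the rest to $k$.

Let $\Gamma$ be the average of these rules over $\tau$ and over all ordered pairs. It satisfies $x_i-x_k=(g_i-g_k)/(n-1)$. Therefore
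\[
U_{ii}-U_{ik}=\frac c{n-1}\Big(\|X_i\|_2-\frac{\E[X_iX_k]}{\|X_k\|_2}\Big),
\]
which is positive by the Cauchy--Schwarz inequality and validity.
\end{proof}

\begin{lemma}\label{lem:weights}
Fix a valid $\D$, a nonincreasing probability vector $\varphi$, weights $w^0$, and $\eps>0$. There are weights $w\ge w^0$ for which the utility matrix of $\mathcal R(w,\varphi)$ satisfies $U_{ik}\le U_{ii}+\eps$ for all $i,k$. If $n\ge100$ and $\varphi=(1-\frac1n,\frac1n,0,\dots,0)$, then these weights also satisfy $\delta(w)\le5.6\,\delta(w^0)$.
\end{lemma}

\begin{proof}
Let $E_i(w)=\max_k(U_{ik}-U_{ii})$. By validity, this is continuous in $w$. Fix a large $M$, and consider the map that replaces each $w_i$ by the point of $[w_i^0,Mw_i^0]$ closest to $w_i+E_i(w)-\eps$. By Brouwer's theorem, it has a fixed point $w$. At this point, $w_i>w_i^0$ implies $E_i\ge\eps$, and $w_i<Mw_i^0$ implies $E_i\le\eps$.

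Draw an arc $i\to k$ if $U_{ik}-U_{ii}\ge\eps$, and write $Y_i=w_iX_i$. For every permutation $\rho$, the rearrangement inequality gives $\sum_iY_i\varphi_{\rank(\rho(i))}\le\sum_iY_i\varphi_{\rank(i)}$. Taking expectations shows that the arcs contain no cycle. So from every agent there is a path of at most $n-1$ arcs to an agent $k$ with $w_k=w_k^0$.

Suppose that $w_i=Mw_i^0$ for some $i$. Then some arc $l\to k$ on her path has $w_l/w_l^0\ge M^{1/(n-1)}w_k/w_k^0$. Hence
\[
U_{lk}-U_{ll}\le\Pr[Y_k>Y_l]\le\Pr\big[w_k^0X_k>M^{1/(n-1)}w_l^0X_l\big].
\]
The right side is less than $\eps$ for large $M$, a contradiction. Thus $E_i\le\eps$ for all $i$.

For the second statement, let $a_i=w_iU_{ii}\ge(1-\frac1n)s_i(w)$, and consider an arc $i\to k$. When $k$ is first or second, we have $Y_i\le Y_k$ unless $i$ is first and $k$ is second. So
\[
a_i<\E[Y_i\varphi_{\rank(k)}]\le a_k+\frac{s_i(w)}n\le a_k+\frac{a_i}{n-1},
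\]
which gives $a_i\le\frac{n-1}{n-2}a_k$.

Next, let $k$ be an agent with $w_k=w_k^0$. Her rank under $w$ is no better than under $w^0$. Therefore $a_k\le s_k(w^0)+\frac1n\sum_ls_l(w^0)\le2\max_ls_l(w^0)$. Following the path from any agent $i$, we obtain
\[
s_i(w)\le\frac n{n-1}\Big(\frac{n-1}{n-2}\Big)^{n-1}\cdot2\max_ls_l(w^0)\le\frac{2en}{n-2}\max_ls_l(w^0)\le5.6\max_ls_l(w^0).
\]
Since $w\ge w^0$, the denominator of $\delta$ has not decreased.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\delta=\delta(\D)$ and $\alpha=\max\{1/e,1-100\delta\}$. We claim that there is $\alpha'>\alpha$ with the following property. For every $\eps>0$, some implementable rule $\mathcal R(w,\varphi)$ has $\varphi_1\ge\alpha'$ and satisfies $U_{ik}\le U_{ii}+\eps$ for all $i,k$.

If $\alpha=1/e$, this follows from Proposition~\ref{prop:sec} and Lemma~\ref{lem:weights}. Otherwise $\delta<1/100$, and so $n>100$. Choose $w^0$ with $\delta(w^0)\le1.01\delta$, and apply Lemma~\ref{lem:weights} to the vector $(1-\frac1n,\frac1n,0,\dots,0)$. This gives $w$ with $\delta(w)\le5.7\delta$, so Theorem~\ref{thm:vickrey} applies and gives $\varphi_1\ge1-97\delta$. The uniform part of its vector $\varphi$ only multiplies each $U_{ik}-U_{ii}$ by $1-\beta$. This proves the claim.

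Let $g>0$ be the least margin $U_{ii}-U_{ik}$, over $i\ne k$, of the rule $\Gamma$ from Lemma~\ref{lem:strict}. Choose $\theta>0$ with $(1-\theta)\alpha'>\alpha$, and take $\eps=\theta g/2$. The rule $(1-\theta)\mathcal R(w,\varphi)+\theta\Gamma$ is implementable and has $U_{ii}>U_{ik}$ for all $i\ne k$. Its weighted welfare is strictly greater than $\alpha\,\E[\max_iw_iX_i]$.

Implement this rule with a small enough error. With high probability, the allocation is then envy-free and satisfies $\sum_iw_iv_i(A_i)>\alpha\sum_j\max_iw_iv_{ij}$. No allocation has weighted welfare above $\sum_j\max_iw_iv_{ij}$, so the allocation is $\alpha$-Pareto optimal.
\end{proof}

\section{TIE Mechanisms}

Shares can be large even for symmetric agents, for instance when each agent values only a few of the items. A small pool is then worth too little to serve as money. With randomization we can do without it.

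\begin{theorem}\label{thm:tie}
For every $n\ge4$ and every valid exchangeable $\D$, there is a TIE mechanism that allocates all items, is envy-free with high probability, and achieves a $1-3/n-o(1)$ approximation to welfare.
\end{theorem}

We first treat the items as divisible. For a target $t$, agent $i$'s \emph{$t$-menu} consists of the bundles $z\in[0,1]^m$ whose complement can be divided so that every other agent gets value at least $t$. Agents' choices from these menus are compatible whenever the target is out of reach for the group as a whole.

\begin{lemma}\label{lem:sub}
Suppose that no fractional allocation gives every agent value at least $t$. Then there is a fractional allocation $y$ such that every agent $i$ with a nonempty $t$-menu has a favorite bundle $z_i$ in it with $z_i\le y_i$.
\end{lemma}

The proof is in Appendix~\ref{app:sub}. We will set $t$ just above the typical utility. Two agents can raise the optimal welfare only slightly by an undetected correlation, so this target stays out of reach.

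\begin{proof}[Proof of Theorem~\ref{thm:tie}]
Fix a sink, and let $N$ be the set of the other $\nu=n-1$ agents. All menus below are taken with respect to $N$. Let $\theta_1,\theta_2,\theta_3>0$ be the expectations of the three highest values among $N$. For $S\subseteq N$, let $W(S)=\sum_j\max_{l\in S}v_{lj}$. Set
\[
t=\frac m\nu\Big(\theta_1+\frac{2\theta_2}{\nu(\nu-1)}\Big),\qquad\eps=\frac{\theta_3}{2\nu(\nu-1)}.
\]
Call $i\in N$ \emph{active} if $W(N\setminus\{i\})$ and all $W(N\setminus\{i,k\})$, for $k\in N\setminus\{i\}$, are within $\eps m$ of their expectations. An active agent with a nonempty $t$-menu gets a favorite bundle from it. The other agents in $N$ get nothing, and the sink gets the rest.

\medskip\noindent\textbf{Feasibility.}
For $i\ne k$, we have the identity
\[
W(N\setminus\{i\})+W(N\setminus\{k\})-W(N\setminus\{i,k\})=W(N)+\sum_j\Big(\min\{v_{ij},v_{kj}\}-\max_{l\in N\setminus\{i,k\}}v_{lj}\Big)_+.
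\]
By exchangeability, its expectation is $m\theta_1+2m(\theta_2-\theta_3)/(\nu(\nu-1))=\nu t-4\eps m$. So if $i$ and $k$ are both active, then $W(N)\le\nu t-\eps m$, and no allocation gives all of $N$ the target. By Lemma~\ref{lem:sub}, we can then choose the favorite bundles compatibly. If at most one agent is active, there is nothing to check.

Assign each item independently according to its fractions. No agent influences her own menu or whether she is active, so the mechanism is TIE.

\medskip\noindent\textbf{Welfare.}
With high probability, all agents in $N$ are active. Fix $i\in N$ and a constant $f\in(2/\nu,1)$. Give every item to its highest agent in $N$, except that $i$ passes a fraction $f$ of each of her items to the runner-up. Every other agent in $N$ then has expected value
\[
\frac m\nu\Big(\theta_1+\frac{f\theta_2}{\nu-1}\Big),
\]
which exceeds $t$ by a constant multiple of $m$. So with high probability, $i$'s menu contains a bundle worth $(1-f-o(1))m\theta_1/\nu$ to her.

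Letting $f\downarrow2/\nu$, the expected welfare is at least $(1-2/\nu-o(1))m\theta_1$. By exchangeability, $\theta_1\ge(1-1/n)\E[\max_iX_i]$. Finally, $(1-2/\nu)(1-1/n)=1-3/n$.

\medskip\noindent\textbf{Envy-Freeness.}
Let $\mu$ be the common mean, and suppose first that $(1-3/n)\E[\max_iX_i]>\mu$. Split the items into $\lfloor\sqrt m\rfloor$ nearly equal blocks. Run the mechanism separately on each block, with an independent uniformly random assignment of the agents to their roles. This preserves truthfulness and the welfare guarantee.

By symmetry, each agent's expected value for her own bundle is a $1/n$ fraction of the expected welfare, and so it exceeds $m\mu/n$ by a constant multiple of $m$. Her expected values for the other $n-1$ bundles are equal, and all $n$ values sum to $m\mu$. Hoeffding's inequality over the blocks now gives envy-freeness with high probability.

If instead $(1-3/n)\E[\max_iX_i]\le\mu$, implement the rule $\Gamma$ of Lemma~\ref{lem:strict} with a small error. This is envy-free with high probability. It also meets the welfare guarantee, because $\Gamma$ has $U_{ii}>\mu/n$ for every $i$.
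\end{proof}

\section{Discussion}

With a known prior and small shares, dominant strategies and envy-freeness together cost little efficiency, however the agents' values are correlated. Several questions remain.

\paragraph{The Optimal Rate.}
Theorem~\ref{thm:neg} shows that the welfare loss is positive for i.i.d.\ values, but the bound from its proof is exponentially small in $n$. We do not know whether a loss of order $1/n$ is necessary. Nor do we claim that $1/e$ is optimal when shares are large. For i.i.d.\ distributions with large shares, our improvement over the prophet constant uses randomization.

\paragraph{Priors and the Number of Items.}
Our mechanisms use the prior to set budgets and to check reports. The mechanism of Theorem~\ref{thm:vickrey} has exponentially many classes in $n$, and it needs correspondingly many items. It would be valuable to obtain the same guarantee with polynomially many items, or from samples.

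\paragraph{Atypical Profiles.}
Our mechanisms are truthful at every profile, but their fairness and efficiency guarantees concern typical ones. In the Vickrey mechanism, one atypical report can send the other participants' items to the sink. It is open how much of the guarantee can be kept by mechanisms that degrade gracefully, or by non-bossy ones.

\appendix

\section{Proof of Proposition~\ref{prop:delta}}\label{app:delta}

\begin{proof}
Consider the function $\E[\max_iw_iX_i]-\sum_i\log w_i$, the dual objective of the program of \citet{eg}. It tends to infinity at the boundary of $\mathbb R^n_{>0}$ and at infinity. By validity, it is differentiable. At a minimizer $w$, the first-order conditions say that $s_i(w)=1$ for all $i$. So $u_i=1/w_i$, and $\delta(w)=\max_iu_i/\mu_i$.

Part (1) follows by taking all weights equal to $1$, since then every $s_i\le1/n$.

For the other two parts, use the CEEI weights, and let $\mathcal E_i$ be the event that $i$ has the highest weighted value. Some agent $k$ has $\Pr[\mathcal E_k]\le1/n$, and hence $u_k\le1/n$. For every $i$ we have $w_k\E[X_k\one_{\mathcal E_i}]\le s_i(w)=w_ku_k$. Therefore $\E[X_k\one_{\mathcal E_i}]\le1/n$.

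In case (2), this gives $u_i\le\Pr[\mathcal E_i]\le1/(\mu n)$, while $\mu_i\ge\mu$. In case (3), the density bound gives $\E[X_k\one_{\mathcal E_i}]\ge\Pr[\mathcal E_i]^2/(2q)$. So $u_i\le\Pr[\mathcal E_i]\le\sqrt{2q/n}$, while $\mu_i\ge1/(2q)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:sub}}\label{app:sub}

\begin{proof}
Let $y$ be a leximin-optimal complete fractional allocation. It is Pareto optimal. Let $s<t$ be its smallest utility, and let $L$ be the set of agents with utility $s$.

Any item that a member of $L$ values positively is held entirely within $L$. Otherwise, a small transfer to that member would improve the leximin objective. It follows that no allocation gives all members of $L$ more than $s$, since redistributing these items accordingly would Pareto dominate $y$. In particular, every agent with a nonempty $t$-menu belongs to $L$.

Fix such an agent $i$. Let $a$ be an allocation that gives her a favorite bundle from her menu and gives every other agent at least $t$. A \emph{plan} specifies, for each item $j$ and each pair of agents $l\ne k$, an amount of $j$ that $l$ transfers to $k$. The total amount of $j$ that $l$ transfers may not exceed $y_{lj}$. Every complete allocation arises from $y$ by some plan. Among the plans that give every agent at least her utility in $a$, choose one with the least total amount transferred.

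Every transfer in this plan is valued positively by its receiver, or else we could cancel it. It is then also valued positively by its giver, because $y$ is Pareto optimal.

The transfers contain no directed cycle. Given such a cycle, choose positive amounts of the items on its arcs so that all its agents but one are indifferent to passing these amounts around. The remaining agent does not gain from this, because $y$ is Pareto optimal. Subtracting a small multiple of these amounts from the plan therefore hurts nobody, which contradicts minimality.

Suppose that $i$ receives a transfer. Follow transfers backward from $i$ until reaching an agent $l\ne i$ who gives something and receives nothing. Each receiver on this path values the item she receives. So if she is in $L$, then so is her giver. Hence $l\in L$, and $l$ ends with utility less than $s<t$, a contradiction.

Thus $i$ only gives, and her final bundle satisfies $z_i\le y_i$. All other agents get at least $t$, so $z_i$ lies in her menu. It is worth at least as much to her as $a_i$, so it is a favorite bundle.
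\end{proof}

\end{document}
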